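# Convergence of ADMM for multi-block monotone equilibrium models: a sharp angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Large-penalty convergence proofs for the multi-block alternating direction method of multipliers (ADMM) rest on the decrease of an augmented Lagrangian. Equilibrium models, such as traffic assignment with asymmetric costs, have no such function. We study separable monotone models whose last block has the identity as constraint matrix and a Lipschitz operator. The asymmetry of the operators is measured by a sector angle $\theta<\pi/2$, and that of the Gauss–Seidel sweep by a matrix angle $\alpha$. If a solution exists, $\theta+\alpha<\pi/2$, and the penalty exceeds an explicit bound, then the multipliers converge and every cluster point is a solution. The order of the blocks preceding the last one may change at every iteration. For semi-algebraic data, bounded sequences also have finite length. If $\theta+\alpha>\pi/2$, then four copies of the given matrices carry a linear problem on which the method diverges for every penalty. The main tool is an extension of Rockafellar's integration theorem, which attaches a surrogate objective function to every sectorial maximal monotone operator having a zero.

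**Keywords** Alternating direction method of multipliers (ADMM), separable structure, monotone inclusion, sectorial operator, asymmetric traffic equilibrium

**MSC** 90C33, 47H05, 65K15, 49M27

## 1 Introduction

We study the problem of finding $w=(x_1,\dots,x_m,\lambda)$ such that

$$
A_i^{\mathrm T}\lambda\in T_i(x_i)\quad(i<m),\qquad \lambda=T_m(x_m),\qquad \sum_{i=1}^{m-1}A_ix_i+x_m=b. \tag{1}
$$

Here $A_i\in\mathbb R^{s\times n_i}$, $b\in\mathbb R^s$, the operators $T_i:\mathbb R^{n_i}\rightrightarrows\mathbb R^{n_i}$ are maximal monotone, and $T_m:\mathbb R^s\to\mathbb R^s$ is monotone and $L$-Lipschitz. We write $x=(x_1,\dots,x_{m-1})\in\mathbb R^n$ and $A=[A_1,\dots,A_{m-1}]$.

At iteration $k$, ADMM selects an order $\prec$ of $\{1,\dots,m-1\}$ and solves successively

$$
\begin{cases}
0\in T_i(x_i^k)-A_i^{\mathrm T}\lambda^{k-1}+\beta A_i^{\mathrm T}\Big(\sum\limits_{j\preceq i}A_jx_j^k+\sum\limits_{j\succ i}A_jx_j^{k-1}+x_m^{k-1}-b\Big)+\beta P_i(x_i^k-x_i^{k-1}),\quad i<m,\\
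0=T_m(x_m^k)-\lambda^{k-1}+\beta(Ax^k+x_m^k-b),\\
\lambda^k=\lambda^{k-1}-\beta(Ax^k+x_m^k-b),
\end{cases}\tag{2}
$$

where $\beta>0$ is the penalty. The direct extension of ADMM has $P_i=0$ and a fixed order. Symmetric matrices $P_i\succeq0$ give its proximal and linearized versions.

With two blocks, monotonicity is the natural hypothesis for ADMM, and it does not matter whether the operators are subdifferentials [8]. With three blocks, the direct extension can diverge on convex programs [6], even if the last constraint matrix is the identity [21]. The positive results closest to ours fall into two groups.

(i) *Minimization with a smooth last block.* Guo, Han, Wang and Wu [9] treated the constraint in (1) with possibly nonconvex functions. For a large penalty, they proved that bounded sequences converge under the Kurdyka–Łojasiewicz inequality. Related results appear in [11,12,19]. All these proofs use the values of the objective function.

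(ii) *Stronger curvature or a different algorithm.* The direct extension converges for a small penalty when enough blocks are strongly convex [10,17]. For inclusions, convergent multi-block schemes have been derived from other operator splittings [1,5]. The classical relaxation method for asymmetric traffic equilibrium converges when the interactions are weak enough to give a contraction [7].

The conclusion of [9] proposes traffic assignment as a further application. That problem has the form (1) with $A_i=-I$ and $b=0$. The operator $T_i$ is the normal cone of the feasible flows of one origin or user class, and $T_m$ is the link cost map. When links or classes interact asymmetrically, $T_m$ is not a gradient, so the arguments in (i) do not apply. The normal cones are not strongly monotone either.

Our aim is to determine how much asymmetry scheme (2) tolerates. Let $\theta$ be a sector angle of the operators (Definition 2), and let $\alpha$ be the sweep angle (Definition 3). Under Assumption 1 below, we prove the following.

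- If $\theta+\alpha<\pi/2$ and $\beta\ge 20L/(1-\sin\theta/\cos\alpha)$, then the residuals vanish and the multipliers converge, with no boundedness hypothesis (Theorem 2). Bounded sequences have finite length and explicit rates under a Hölder error bound (Theorem 4).
- If $\theta+\alpha=\pi/2$ and $\beta$ is large, then every cluster point of a bounded sequence is a solution (Theorem 3).
- If $\theta+\alpha>\pi/2$, then a linear problem with matrices $A_i\otimes I_4$, $P_i\otimes I_4$ has a divergent run for every $\beta>0$ (Theorem 5).

For the direct extension with $m\ge3$, the worst constraint matrices give the threshold $\theta=\pi/m$.

Conditions on a sum of angles are familiar for products of matrices [18]. The difficulty here is to retain the exact condition for nonlinear, set-valued operators and changing orders. We do so by constructing a function that replaces the missing objective (Theorem 1). Our results require monotonicity, so they complement the nonconvex theorem of [9] and do not contain it.

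Section 2 introduces sectorial operators, and Section 3 constructs the surrogate objective. Sections 4 and 5 treat convergence and its rate. Section 6 proves sharpness, and Section 7 concludes.

## 2 Preliminaries

For $H\succ0$, put $\|x\|_H^2=\langle Hx,x\rangle$. The distance to a set $Z$ is $d(x,Z)$, or $d_H(x,Z)$ in the $H$-norm. We write $\Delta u^k=u^k-u^{k-1}$ and denote the imaginary unit by $\mathrm i$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1** Let $0\le\theta<\pi/2$. A matrix $J\in\mathbb R^{d\times d}$ is *$\theta$-sectorial* if
$$\zeta^*J\zeta\in\{re^{\mathrm i\varphi}:r\ge0,\ |\varphi|\le\theta\}\qquad\text{for all }\zeta\in\mathbb C^d.$$
The least such $\theta$ is the *angle* of $J$.

The $\theta$-sectorial matrices form a closed convex cone, and the property is preserved by $J\mapsto B^{\mathrm T}JB$. If $J$ has symmetric part $S\succ0$ and angle $\alpha$, then

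$$J=S^{1/2}(I+K)S^{1/2},\qquad K^{\mathrm T}=-K,\qquad \|K\|=\tan\alpha,\qquad \|I+K\|=1/\cos\alpha. \tag{3}$$

**Definition 2** A maximal monotone operator $T$ on $\mathbb R^d$ is *$\theta$-sectorial* if there are $C^1$ maps $F_j:\mathbb R^d\to\mathbb R^d$, all of whose Jacobians are $\theta$-sectorial, such that every $(x,p)\in\operatorname{Graph}T$ is the limit of a sequence $(x_j,F_j(x_j))$.

Recall that $T$ is *$N$-cyclically monotone* if $\sum_{k=1}^N\langle p^k,\Delta x^k\rangle\ge0$ for every $N$-periodic sequence $(x^k,p^k)$ in its graph. For $N\ge3$, a matrix has this property if and only if it is $\pi/N$-sectorial [2].

**Lemma 1** (i) *An $L$-Lipschitz map $T:\mathbb R^d\to\mathbb R^d$ whose Jacobian is $\theta$-sectorial almost everywhere is $\theta$-sectorial, and*
$$\langle Tu-Tv,u-v\rangle\ge\frac{\cos^2\theta}{L}\|Tu-Tv\|^2. \tag{4}$$

(ii) *A maximal monotone, $N$-cyclically monotone operator with $N\ge3$ is $\pi/N$-sectorial. In particular, the subdifferential of a proper closed convex function is $\theta$-sectorial for every $\theta\in(0,\pi/2)$.*

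*Proof* (i) The mollifications $F$ of $T$ converge uniformly to $T$ and have $\theta$-sectorial Jacobians of norm at most $L$. Thus $F(u)-F(v)=J(u-v)$ for a matrix $J$ with the same two properties. By (3), applied to $J+\varepsilon I$ with $\varepsilon\downarrow0$, we have $\|Jh\|^2\le L\langle Jh,h\rangle/\cos^2\theta$. This gives (4). Being monotone and continuous, $T$ is maximal monotone.

(ii) The Yosida approximation has graph $\{(x+\varepsilon p,p):p\in T(x)\}$. It is Lipschitz and everywhere defined. It is also $N$-cyclically monotone, because $\sum_k\langle p^k,\Delta p^k\rangle\ge0$. Shrinking cycles to a point of differentiability shows that its Jacobian there is $N$-cyclically monotone, hence $\pi/N$-sectorial. Now mollify with uniform error at most $\varepsilon$ and let $\varepsilon\downarrow0$. □

**Remark 1** By Lemma 1(i), every $L$-Lipschitz map that is strongly monotone with modulus $\sigma>0$ is sectorial, with $\cos\theta=\sigma/L$.

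## 3 Surrogate objective function

Fix $\theta\in(0,\pi/2)$ and put $a=\theta/\pi$. For $\omega\in[0,2\pi]$, define

$$\mathcal I(\omega)=\int_0^{\pi/2}\frac{(\tan t)^a}{\sin t}\,e^{\mathrm i(1-\omega/\pi)t}\,dt,\qquad \psi(\omega)=2\arg\mathcal I(\omega).$$

Note that $\operatorname{Re}\mathcal I>0$ and $\mathcal I(2\pi-\omega)=\overline{\mathcal I(\omega)}$.

**Lemma 2** *There is $\eta>0$ such that*
$$|1-e^{-\mathrm i\psi(\omega)}\cos\theta|\le\sin\theta-2\eta\,|1-e^{-\mathrm i\omega}|,\qquad \omega\in[0,2\pi]. \tag{5}$$

*Proof* By symmetry it suffices to consider $[0,\pi]$. The formula $\int_0^{\pi/2}(\tan t)^\nu dt=\pi/(2\cos(\pi\nu/2))$, valid for $|\nu|<1$, gives
$$\mathcal I(0)=\frac{\pi}{2\sin(\theta/2)}+\frac{\mathrm i\pi}{2\cos(\theta/2)}.$$
Hence $\psi(0)=\theta$. Clearly $\psi(\pi)=0$. On $[0,\pi]$, the real part of $\mathcal I$ is nondecreasing, while its imaginary part is nonnegative and has negative derivative. Therefore $\psi'<0$, and $\cos\psi(\omega)-\cos\theta\ge c\,\omega$. The claim follows from
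$$|1-e^{-\mathrm i\psi}\cos\theta|^2=\sin^2\theta-2\cos\theta\,(\cos\psi-\cos\theta).\qquad\square$$

For real $N$-periodic sequences, put $\langle\!\langle u,v\rangle\!\rangle=\sum_{k=1}^N\langle u^k,v^k\rangle$ and $\|u\|_2^2=\langle\!\langle u,u\rangle\!\rangle$. Expand $u^k=\sum_{j=0}^{N-1}\hat u_je^{\mathrm i\omega_jk}$, where $\omega_j=2\pi j/N$. Let $G$ multiply $\hat u_j$ by $e^{-\mathrm i\psi(\omega_j)}$ for $j\ge1$ and leave $\hat u_0$ unchanged. Then $G$ is a real isometry commuting with $\Delta$.

The next lemma says that $G\Delta$ is a multiplier in the sense of Zames and Falb [22], although $T$ need not be a gradient. The passage to a holomorphic extension is a classical device for conjugate function inequalities; see, e.g., [13]. We use an extension of Schwarz–Christoffel type, chosen so that the boundary integral involves only the given points.

**Lemma 3** *If $T$ is $\theta$-sectorial, then every periodic sequence $(x^k,p^k)$ in its graph satisfies*
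$$\langle\!\langle p,G\Delta x\rangle\!\rangle\ge0, \tag{6}$$
*and consequently*
$$\langle\!\langle p,\Delta x\rangle\!\rangle\ge-\sin\theta\,\|p\|_2\|\Delta x\|_2. \tag{7}$$

*Proof* Inequality (7) follows from (5), (6) and the decomposition $\Delta x=\cos\theta\,G\Delta x+(I-\cos\theta\,G)\Delta x$. To prove (6), we may assume by Definition 2 that $T=F$ is $C^1$ with $\theta$-sectorial Jacobians.

*Step 1: construction of the extension.* On the upper half-plane, define
$$g(z)=\sum_{j=1}^{N-1}c_j\frac{e^{\mathrm i(\omega_j-\pi)z}}{\sin\pi z},\qquad c_j=\frac{\pi(1-e^{-\mathrm i\omega_j})}{\mathcal I(\omega_j)\sin\theta}\,\hat x_j.$$
Let $\Phi$ be a primitive of $\mathrm i(\tan\pi z)^ag(z)$. We use the principal power, which is holomorphic because $\tan\pi z$ lies in the upper half-plane. The function $\Phi'$ is $N$-periodic and decays exponentially as $\operatorname{Im}z\to\infty$. Hence $\Phi$ is $N$-periodic and is bounded on $\operatorname{Im}z\ge1$. Write
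$$z=t+\mathrm iy,\qquad U=\operatorname{Re}\Phi,\qquad W=\operatorname{Re}(e^{-\mathrm i\theta}\Phi).$$

*Step 2: boundary values.* For $0<y\le1$, we have $\|\Phi'(t+\mathrm iy)\|\le C\,d(t,\tfrac12\mathbb Z)^{a-1}$. Thus, as $y\downarrow0$, the function $\Phi'$ converges in $L^1(0,N)$ and $\Phi$ converges uniformly. Since $c_{N-j}=\overline{c_j}$, the function $g$ is real on $\mathbb R\setminus\mathbb Z$. The boundary values therefore satisfy
$$
\begin{aligned}
U_t&=0,& W_t&=\sin\theta\,|\tan\pi t|^ag(t)&&\text{on }(k,k+\tfrac12),\\
W_t&=0,& U_t&=-\sin\theta\,|\tan\pi t|^ag(t)&&\text{on }(k-\tfrac12,k).
\end{aligned}
$$
Integration gives
$$\int_{k-1/2}^kU_t\,dt=\frac{\sin\theta}{\pi}\sum_jc_j\mathcal I(\omega_j)e^{\mathrm i\omega_jk}=\Delta x^k,$$
$$\int_k^{k+1/2}W_t\,dt=\frac{\sin\theta}{\pi}\sum_jc_j\overline{\mathcal I(\omega_j)}e^{\mathrm i\omega_jk}=(G\Delta x)^k.$$
We can thus choose the constant in $\Phi$ so that $U=x^k$ on $[k,k+\frac12]$ for every $k$. Then
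$$h(y):=\int_0^N\langle F(U(t+\mathrm iy)),W_t(t+\mathrm iy)\rangle\,dt$$
satisfies $h(0+)=\langle\!\langle p,G\Delta x\rangle\!\rangle$ and $h(+\infty)=0$.

*Step 3: monotonicity of $h$.* Write $\Phi'=\zeta=u+\mathrm iv$ and $J=F'(U)$. Then
$$U_t=u,\qquad U_y=-v,\qquad W_t=u\cos\theta+v\sin\theta,\qquad W_y=u\sin\theta-v\cos\theta.$$
Differentiating and integrating by parts in $t$, we obtain
$$
\begin{aligned}
h'(y)&=\int_0^N\big(\langle JU_y,W_t\rangle-\langle JU_t,W_y\rangle\big)\,dt\\
&=-\int_0^N\big(\sin\theta\operatorname{Re}\zeta^*J\zeta+\cos\theta\operatorname{Im}\zeta^*J\zeta\big)\,dt\le0.
\end{aligned}
$$
Hence $h(0+)\ge0$. □

We now integrate (7). The supremum over chains below is Rockafellar's construction for cyclically monotone operators [15]. It is also a form of Willems' available storage [20].

**Theorem 1** *Let $T$ be a $\theta$-sectorial maximal monotone operator on $\mathbb R^d$ with $Z:=T^{-1}(0)\ne\emptyset$, and let $H\succ0$. There is a lower semicontinuous function $V:\mathbb R^d\to[0,+\infty]$ such that, for all $(x,p)\in\operatorname{Graph}T$ and $y\in\mathbb R^d$,*
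$$V(x)\le V(y)+\langle p,x-y\rangle+\frac{\sin\theta}{2}\big(\|p\|_{H^{-1}}^2+\|x-y\|_H^2\big), \tag{8}$$
$$V(x)\le8\,\|p\|_{H^{-1}}\big(d_H(x,Z)+\|p\|_{H^{-1}}\big). \tag{9}$$

*Proof* The operator $H^{-1/2}T(H^{-1/2}\,\cdot)$ is also $\theta$-sectorial, so we may take $H=I$. Put
$$\Gamma(y;x,p)=\langle p,x-y\rangle+\tfrac12\sin\theta\,(\|p\|^2+\|x-y\|^2).$$
Fix $z_0\in Z$ and define
$$V(y)=\sup\Big\{-\sum_{k=1}^N\Gamma(x^{k-1};x^k,p^k)\Big\}.$$
The supremum runs over all $N\ge1$ and all chains with $x^0=y$, $p^k\in T(x^k)$ for $k\geq 1$, and $(x^N,p^N)=(z_0,0)$.

As a supremum of continuous functions, $V$ is lower semicontinuous. Adding one step at the beginning of a chain proves (8). A chain starting at $z_0$ is a cycle, so (7) gives $V(z_0)\le0$. The trivial chain then gives $V(z_0)=0$.

The set $Z$ is convex. Divide the segment between $z,z'\in Z$ into $N$ equal parts and apply (8) with $p=0$. This gives $V(z)\le V(z')+\|z-z'\|^2/(2N)$. Hence $V=0$ on $Z$.

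For any $y$, the proximal point sequence $x^k=(I+T)^{-1}x^{k-1}$, $x^0=y$, converges to a point of $Z$ [16]. By (8) with $p=-\Delta x^k$, the function $V$ does not increase along it. Lower semicontinuity gives $V(y)\ge0$.

It remains to prove (9) for $p\ne0$. Let $z$ be the projection of $x$ onto $Z$, and let $N=\lfloor\|x-z\|/\|p\|\rfloor+1$. For $0\le k\le N$, set
$$y^k=z+\frac kN(x+Np-z),\qquad x^k=(I+NT)^{-1}y^k,\qquad p^k=\frac{y^k-x^k}{N}\in T(x^k).$$
Then $x^0=z$, $x^N=x$, and $\|x+Np-z\|\le2N\|p\|$. The resolvent and its complement are nonexpansive, so $\|\Delta x^k\|\le2\|p\|$ and $\|p^k\|\le2\|p\|$. Applying (8) $N$ times yields $V(x)\le8N\|p\|^2$, which implies (9). □

## 4 Convergence

We work under the following hypotheses.

**Assumption 1** Let $\theta\in(0,\pi/2)$.

(i) $T_1,\dots,T_{m-1}$ are maximal monotone and $\theta$-sectorial. The map $T_m$ is $L$-Lipschitz, and its Jacobian is $\theta$-sectorial almost everywhere.

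(ii) For $i<m$, we have $A_i\ne0$, $P_i\succeq0$ and $A_i^{\mathrm T}A_i+P_i\succ0$.

(iii) Problem (1) has a solution.

Each subproblem in (2) is then strongly monotone and has exactly one solution.

**Definition 3** The *sweep matrix* $M$ of an order $\prec$ has the blocks
$$M_{ii}=A_i^{\mathrm T}A_i+P_i,\qquad M_{ij}=A_i^{\mathrm T}A_j\ \ (j\prec i),\qquad M_{ij}=0\ \ (j\succ i).$$
Fix a nonempty set of admissible orders, from which (2) may choose arbitrarily. The *sweep angle* $\alpha$ is the largest angle of the corresponding sweep matrices.

All sweep matrices have the same symmetric part,
$$S=\tfrac12A^{\mathrm T}A+\operatorname{diag}\big(\tfrac12A_i^{\mathrm T}A_i+P_i\big)\succ0.$$
This is why one surrogate objective will serve for all orders. By (3) and $A^{\mathrm T}A\preceq2S$,

$$\|Mu\|_{S^{-1}}\le\frac{\|u\|_S}{\cos\alpha},\qquad \|Au\|\le\sqrt2\,\|u\|_S,\qquad \|A^{\mathrm T}e\|_{S^{-1}}\le\sqrt2\,\|e\|. \tag{10}$$

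Let $T=T_1\times\dots\times T_{m-1}$, and eliminate the last block by setting
$$\mu(x)=T_m(b-Ax),\qquad \mathcal T(x)=T(x)-A^{\mathrm T}\mu(x),\qquad Z=\mathcal T^{-1}(0).$$
The solutions of (1) are the points $(z,b-Az,\mu(z))$ with $z\in Z$. The operator $\mathcal T$ is maximal monotone. It is also $\theta$-sectorial: combine approximations of $T_1,\dots,T_{m-1}$ with uniformly convergent mollifications of $T_m$. By (4),

$$\|\mu(x)-\mu(x')\|^2\le C\langle p-p',x-x'\rangle,\qquad p\in\mathcal T(x),\ p'\in\mathcal T(x'). \tag{11}$$

In particular, all solutions share one multiplier $\lambda^*$.

Let $M_k$ be the sweep matrix at iteration $k$, and put $r^k=Ax^k+x_m^k-b$. Scheme (2) is equivalent to

$$q^k:=A^{\mathrm T}(\lambda^{k-1}-\beta r^{k-1})-\beta M_k\Delta x^k\in T(x^k),\qquad \lambda^k=T_m(x_m^k),\qquad \Delta\lambda^k=-\beta r^k. \tag{12}$$

For $k\ge2$, this gives

$$q^k=A^{\mathrm T}(\lambda^k-\Delta^2\lambda^k)-\beta M_k\Delta x^k. \tag{13}$$

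For such $k$, we set
$$p^k=q^k-A^{\mathrm T}\mu(x^k)\in\mathcal T(x^k),\qquad t_k=\big(\|\Delta x^k\|_S^2+\|r^{k-1}\|^2\big)^{1/2},\qquad E_k=\sum_{j\ge k}t_j^2.$$

In the next two lemmas we suppose that

$$\theta+\alpha<\frac\pi2,\qquad \beta\ge\frac{20L}{\gamma},\qquad\text{where }\gamma:=1-\frac{\sin\theta}{\cos\alpha}\in(0,1). \tag{14}$$

**Lemma 4** *Let $V$ be given by Theorem 1 for $\mathcal T$ and $H=(\beta/\cos\alpha)S$. Put*
$$\Psi_k=\frac1\beta V(x^k)+\frac{12}{\gamma}\|r^k\|^2.$$
*Then $\Psi_1<+\infty$, and for $k\ge2$,*
$$\Psi_k\le\Psi_{k-1}-\frac\gamma4t_k^2, \tag{15}$$
$$\|p^k\|+\|r^k\|+\|\Delta w^k\|\le Ct_k, \tag{16}$$
$$E_k\le Ct_k\big(d(x^k,Z)+t_k\big). \tag{17}$$

*Proof* Since $x^1\in\operatorname{dom}\mathcal T$, (9) gives $\Psi_1<+\infty$. Write $\varepsilon=L/\beta\le\gamma/20$, $a_k=\|\Delta x^k\|_S$ and $\ell_k=\|r^k\|$.

Monotonicity of $T_m$ and (12) give $\langle\Delta x_m^k,r^k\rangle\le0$. Therefore
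$$\|\Delta x_m^k\|\le\|\Delta x_m^k-r^k\|=\|A\Delta x^k+r^{k-1}\|\le\sqrt3\,t_k,\qquad \ell_k\le\sqrt3\,\varepsilon t_k. \tag{18}$$

By (13), $p^k=-\beta M_k\Delta x^k+A^{\mathrm T}e^k$, where
$$e^k=\beta(r^k-r^{k-1})+T_m(x_m^k)-T_m(x_m^k-r^k).$$
Put $h_k=\|A^{\mathrm T}e^k\|_{S^{-1}}/\beta$. From (10),
$$h_k\le\sqrt2\big((1+\varepsilon)\ell_k+\ell_{k-1}\big),\qquad\text{so}\qquad \tfrac52h_k^2\le11(\ell_k^2+\ell_{k-1}^2).$$
These estimates prove (16). Moreover,
$$\langle p^k,\Delta x^k\rangle\le\beta(-a_k^2+a_kh_k),\qquad \|p^k\|_{H^{-1}}^2\le\frac{\beta}{\cos\alpha}(a_k+h_k)^2.$$
Inserting these bounds into (8), we find
$$
\begin{aligned}
\frac{V(x^k)-V(x^{k-1})}{\beta}&\le-a_k^2+a_kh_k+\frac{1-\gamma}{2}\big((a_k+h_k)^2+a_k^2\big)\\
&\le-\gamma a_k^2+2a_kh_k+\tfrac12h_k^2\\
&\le-\frac\gamma2a_k^2+\frac{5}{2\gamma}h_k^2.
\end{aligned}
$$
Together with (18), this yields
$$\Psi_k-\Psi_{k-1}\le-\frac\gamma2a_k^2-\frac1\gamma\ell_{k-1}^2+\frac{23}{\gamma}\ell_k^2\le-\frac\gamma2t_k^2+\frac{69\gamma}{400}t_k^2,$$
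which proves (15).

Since $\Psi_j\ge0$ for all $j\ge1$, summing (15) gives $E_k\le t_k^2+4\Psi_k/\gamma$. Now (17) follows from (9) and (16). □

The iterates have not been assumed bounded. Nevertheless, (17) forces polynomial decay of $E_k$.

**Lemma 5** *There is $\kappa>0$ such that $E_k=O(k^{-\kappa})$.*

*Proof* For $i\ge1$, put
$$e_i=\sum_{2^i\le j<2^{i+1}}t_j^2,\qquad B_i=2^{-i/2}+\sum_{l=1}^i2^{(l-i)/2}e_l.$$
Choose $k\in[2^i,2^{i+1})$ with $t_k^2\le2^{-i}e_i$. We have $d(x^k,Z)+t_k\le C(1+\sum_{j=2}^kt_j)$. By (17) and the Cauchy–Schwarz inequality,
$$E_{2^{i+1}}\le C\,2^{-i/2}\sqrt{e_i}\,\Big(1+\sum_{l=1}^i2^{l/2}\sqrt{e_l}\Big)\le CB_i.$$
The last step uses $e_i\le E_2$ and $2\sqrt{e_ie_l}\le e_i+e_l$.

Since $B_{i+1}=2^{-1/2}B_i+e_{i+1}$, the numbers $D_i=E_{2^{i+1}}+B_i$ satisfy
$$D_{i+1}=D_i-(1-2^{-1/2})B_i\le(1-c)D_i.$$
Thus $E_{2^i}$ decays geometrically. As $E_k$ is nonincreasing, the claim follows. □

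We can now prove the main convergence theorem.

**Theorem 2** *Suppose that Assumption 1 and (14) hold. For every starting point and every sequence of admissible orders, the sequence $\{w^k\}$ generated by (2) has the following properties.*

(i) *$\sum_k\|\Delta w^k\|^2<+\infty$, $r^k\to0$, and $d(0,\mathcal T(x^k))\to0$. Every cluster point solves (1).*

(ii) *$\lambda^k\to\lambda^*$. If $T_m$ is strongly monotone, then $\{x_m^k\}$ also converges.*

(iii) *If the solution set is bounded, then so is $\{w^k\}$. In particular, $\{w^k\}$ converges when the solution is unique.*

*Proof* (i) This follows from $E_2<+\infty$, (16), and the closedness of $\operatorname{Graph}\mathcal T$.

(ii) Fix $k\ge2$ and set $k_0=k$. For $i\ge1$, choose $k_i\in[k+2^{i-1},k+2^i)$ with $t_{k_i}^2\le2^{1-i}E_k$. For all $i\ge0$, we then have
$$\|p^{k_i}\|\le C2^{-i/2}\sqrt{E_k},\qquad \|x^{k_{i+1}}-x^{k_i}\|\le C2^{i/2}\sqrt{E_k}.$$
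By (11), $\|\mu(x^{k_{i+1}})-\mu(x^{k_i})\|\le C\sqrt{E_k}$.

Let $l=\lceil\log_2k\rceil$. Then $k_l\le3k$, so $d(x^{k_l},Z)\le C\sqrt k$. A second use of (11) gives
$$\|\mu(x^{k_l})-\lambda^*\|^2\le C\|p^{k_l}\|\,d(x^{k_l},Z)\le C\sqrt{E_k}.$$
Consequently,
$$\|\lambda^k-\lambda^*\|\le L\|r^k\|+C\big(\sqrt{E_k}\log k+E_k^{1/4}\big),$$
which tends to zero by Lemma 5. If $T_m$ is strongly monotone, then $T_m^{-1}$ is Lipschitz, and $x_m^k=T_m^{-1}(\lambda^k)$ converges.

(iii) Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v$ along a subsequence. Since $p^k\to0$, monotonicity gives $\langle p,v\rangle\le0$ for every $(x,p)\in\operatorname{Graph}\mathcal T$. Hence $\langle p,x-z-tv\rangle\ge0$ for all $z\in Z$ and $t\ge0$. By maximality, $z+tv\in Z$, which contradicts the boundedness of $Z$. So $\{x^k\}$ is bounded, and (12) shows that $\{w^k\}$ is bounded. □

On the boundary of the angle condition, the constant $\gamma$ vanishes. The term containing $\eta$ in (5) still gives the following result, whose proof is in the Appendix.

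**Theorem 3** *Suppose that Assumption 1 holds and $\theta+\alpha=\pi/2$. There is $C_0$, depending only on $\theta$ and the matrices $A_i,P_i$, with the following property. If $\beta\ge C_0L$ and $\{w^k\}$ is bounded, then $\Delta w^k\to0$, every cluster point solves (1), and $\lambda^k\to\lambda^*$.*

## 5 Convergence rate

Combined with an error bound, (17) plays the role that the Kurdyka–Łojasiewicz inequality has in [9]. The summation argument below follows [3].

**Theorem 4** *Suppose that Assumption 1 and (14) hold and that $\{w^k\}$ is bounded. Then*
$$\min_{2\le j\le k}\big(d(0,\mathcal T(x^j))+\|r^j\|\big)=O(1/k).$$
*Suppose in addition that, for some $\nu\in(0,1]$ and all large $k$,*
$$d(x^k,Z)\le C\,d(0,\mathcal T(x^k))^\nu. \tag{19}$$
*Then $\sum_k\|\Delta w^k\|<+\infty$, and $\{w^k\}$ converges to a solution $w^*$ at the following rate:*

(i) *if $\nu=1$, then $\|w^k-w^*\|\le C\tau^k$ for some $\tau\in(0,1)$;*

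(ii) *if $\nu<1$, then $\|w^k-w^*\|\le Ck^{-\nu/(1-\nu)}$.*

*Proof* Boundedness gives (19) with $\nu=0$, so we treat all $\nu\in[0,1]$ together. We may assume $E_k>0$ for all $k$, since otherwise the sequence is eventually constant at a solution.

By (16), (17) and (19), we have $E_k\le Ct_k^{1+\nu}$ for large $k$. Thus
$$E_k-E_{k+1}=t_k^2\ge cE_k^{2/(1+\nu)}.$$
If $\nu=1$, then $E_k$ decays geometrically. Otherwise put $\vartheta=(1-\nu)/(1+\nu)$. Convexity of $t\mapsto t^{-\vartheta}$ gives $E_{k+1}^{-\vartheta}-E_k^{-\vartheta}\ge c\vartheta$, so $E_k=O(k^{-1/\vartheta})$. For $\nu=0$, this yields $\min_{k\le j<2k}t_j^2\le E_k/k=O(k^{-2})$, which proves the first assertion.

For $\nu>0$, concavity of $t\mapsto t^{\nu/(1+\nu)}$ gives
$$t_k\le C\,\frac{E_k-E_{k+1}}{E_k^{1/(1+\nu)}}\le C\big(E_k^{\nu/(1+\nu)}-E_{k+1}^{\nu/(1+\nu)}\big).$$
Therefore $\sum_{j\ge k}\|\Delta w^j\|\le CE_k^{\nu/(1+\nu)}$, and the remaining assertions follow. □

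An operator is called *polyhedral* if its graph is a finite union of polyhedra.

**Corollary 1** *Suppose that Assumption 1 and (14) hold and that $\{w^k\}$ is bounded.*

(i) *If all $T_i$ have semi-algebraic graphs, then $\{w^k\}$ has finite length and converges to a solution.*

(ii) *If $T_1,\dots,T_{m-1}$ are polyhedral, and $T_m$ is polyhedral or strongly monotone, then $\{w^k\}$ converges linearly to a solution.*

*Proof* (i) Choose $R\ge\sup_k\|x^k\|$. The set
$$\{(x,p)\in\operatorname{Graph}\mathcal T:\|x\|\le R,\ \|p\|\le1\}$$
is compact and semi-algebraic. On it, the continuous semi-algebraic function $d(x,Z)$ vanishes wherever $\|p\|$ does. The Łojasiewicz inequality [4, Corollary 2.6.7] gives $d(x,Z)\le C\|p\|^\nu$ on this set for some $\nu\in(0,1]$. This proves (19).

(ii) Robinson's theorem [14] says that a polyhedral operator $\mathcal T_0$ with a zero satisfies $d(x,\mathcal T_0^{-1}(0))\le C\,d(0,\mathcal T_0(x))$ whenever the last distance is small enough. This settles the case of polyhedral $T_m$.

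If $T_m$ is strongly monotone, then $u^*=b-Az$ is independent of $z\in Z$. Put
$$\mathcal T_0(x)=T(x)-A^{\mathrm T}(\lambda^*+b-Ax-u^*).$$
Every point of $Z$ is a zero of $\mathcal T_0$. By monotonicity, every zero of $\mathcal T_0$ satisfies $b-Ax=u^*$. Hence $\mathcal T_0^{-1}(0)=Z$.

Write $\varrho_k=d(0,\mathcal T(x^k))$ and $d_k=d(x^k,Z)$. Strong monotonicity gives $\|b-Ax^k-u^*\|^2\le C\varrho_kd_k$, which tends to zero. Robinson's theorem now gives $d_k\le C(\varrho_k+\sqrt{\varrho_kd_k})$ for large $k$. Thus (19) holds with $\nu=1$. □

## 6 Sharpness of the angle condition

Replacing $A_i,P_i$ by $A_i\otimes I_d$, $P_i\otimes I_d$ leaves $\alpha$ unchanged. We call this taking *$d$ copies* of the matrices. In a traffic model, it corresponds to $d$ user classes on one network.

**Theorem 5** *Let $A_i,P_i$ satisfy Assumption 1(ii), and let $\pi/2-\alpha<\theta<\pi/2$. Take four copies of the matrices and a fixed order whose sweep matrix has angle $\alpha$.*

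(i) *There is a problem satisfying Assumption 1, with $T_m$ linear and the other operators normal cones of subspaces, such that for every $\beta>0$ some run of (2) has exponentially growing $\|\lambda^k\|$ and $\|r^k\|$.*

(ii) *For every $\beta,L>0$, there is a problem satisfying Assumption 1, with $T_m$ linear and the other operators normal cones of polytopes, on which (2) has a periodic run with $r^k\neq0$ for all $k$.*

*Proof* Identify four copies of $\mathbb R^d$ with $\mathbb C^d\times\mathbb C^d$, with inner product $\operatorname{Re}u^*v$. Real matrices act on both components. Let $M$ be the sweep matrix. Choose $\xi\in\mathbb C^n$ with $\xi^*M\xi=e^{\mathrm i\alpha}$, and choose $v\in\mathbb R^s$ with $A_i^{\mathrm T}v\ne0$ for all $i<m$.

For complex numbers $c_i$, put $\zeta_i=c_iA_i^{\mathrm T}v$, and consider the equations
$$\overline{c_i}\,\|A_i^{\mathrm T}v\|^2=\xi_i^*(M\xi)_i+\varepsilon^2\zeta_i^*(M\zeta)_i,\qquad i<m.$$
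By the implicit function theorem, they have solutions that remain bounded as $\varepsilon\downarrow0$. Set $y=(\xi,\varepsilon\zeta)$ and $u=(0,v/\varepsilon)$. Then

$$y_i^*\big(A_i^{\mathrm T}u-(My)_i\big)=0,\qquad i<m. \tag{20}$$

Summing over $i$ shows that $h:=y^*My$ equals $(Ay)^*u$. As $\varepsilon\downarrow0$, we have $h\to e^{\mathrm i\alpha}$ and $\|u\|\to\infty$.

Let $b=0$, let $T_i$ be the normal cone of $\mathbb Cy_i$, and let $T_m=\tau uu^*$ with $\tau\in\mathbb C$. As a real map, $T_m$ is a scaled rotation on one plane and is zero on its orthogonal complement. It is $\theta$-sectorial when $|\arg\tau|\le\theta$, and $w=0$ solves (1).

For $\delta\in\mathbb C\setminus\{0,1,-1\}$, put $z=1/(1-\delta)$ and
$$x^k=z^ky,\qquad \lambda^k=\frac{\beta\delta z^k}{1-\delta^2}\,u,\qquad x_m^k=-Ax^k-\frac{\delta}{\beta}\lambda^k.$$
On these sequences, $\Delta$ is multiplication by $\delta$. Thus $\Delta\lambda^k=-\beta r^k$ and $q^k=\beta\delta z^k(A^{\mathrm T}u-My)$. By (20), $q^k\in T(x^k)$. Hence (12) holds exactly when $\lambda^k=T_m(x_m^k)$, that is, when

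$$\beta\delta+\tau\big(\bar h(1-\delta^2)+\|u\|^2\delta^2\big)=0. \tag{21}$$

(i) Take $\tau=e^{-\mathrm i\theta}$. In terms of $\chi=1/\delta$, equation (21) reads
$$\chi^2-B\chi+D=0,\qquad B=-\frac{\beta}{\tau\bar h},\qquad D=\frac{\|u\|^2}{\bar h}-1.$$
Since $\pi/2<\theta+\alpha<\pi$, we have $\operatorname{Re}B\ge c|B|$, with $c>0$ independent of $\beta$ and of small $\varepsilon$.

Suppose that both roots $\chi_1,\chi_2$ have real part at most $1/2$. Then $|B|\le1/c$, and both real parts lie in $[-1/2,1/2]$. On the other hand, uniformly for $|B|\le 1/c$,
$$(\chi_1-\chi_2)^2=B^2-4D=-4\|u\|^2\big(e^{\mathrm i\alpha}+o(1)\big).$$
Thus $|\operatorname{Re}(\chi_1-\chi_2)|=2\|u\|(\sin(\alpha/2)+o(1))$. As $\alpha>0$, this exceeds $1$ for small $\varepsilon$, a contradiction.

So one fixed $\varepsilon$ gives, for every $\beta>0$, a root with $\operatorname{Re}\chi>1/2$. This root is not $1$, because $\beta+\tau\|u\|^2\ne0$. Therefore $|z|=|\chi|/|\chi-1|>1$, which proves (i).

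(ii) Fix $\varepsilon$ with $\pi/2-\theta<\arg h<\pi/2$. Take $\delta=1-e^{-2\pi\mathrm i/N}$ and define $\tau$ by (21). As $N\to\infty$,
$$\tau\to0,\qquad \arg\tau\to\arg h-\pi/2\in(-\theta,0).$$
For large $N$, the map $T_m$ is therefore $\theta$-sectorial and $L$-Lipschitz. The run is $N$-periodic with $r^k\ne0$. Intersecting each $\mathbb Cy_i$ with a sufficiently large cube centered at the origin preserves (12). □

Theorems 2, 3 and 5 together give an exact criterion.

**Corollary 2** *Fix $\theta\in(0,\pi/2)$, matrices satisfying Assumption 1(ii), and the admissible orders. The following are equivalent.*

(i) *$\theta+\alpha\le\pi/2$.*

(ii) *For each $d$, there is $C_0$ such that, for every problem on $d$ copies satisfying Assumption 1 and every $\beta\ge C_0L$, all cluster points of all bounded runs of (2) are solutions.*

By (3), the angle $\alpha$ can be computed from one matrix norm for each admissible order. It can also be bounded using only the sparsity pattern of $A$.

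**Proposition 1** *Let each $A_i$ have full column rank, and let $P_i=\rho A_i^{\mathrm T}A_i$ with $\rho\ge0$. Suppose that each row of $A$ is nonzero in at most $l$ blocks, where $2\le l\le m-1$. Let $\theta_*\in(0,\pi/2)$ be the unique solution of*
$$\theta_*+l\arctan\frac{\tan\theta_*}{1+2\rho}=\pi.$$
*Then $\alpha\le\pi/2-\theta_*$ for every set of admissible orders. Equality holds when $l=m-1$ and $A_i=\pm I$. For $\rho=0$, we have $\theta_*=\pi/(l+1)$.*

*Proof* Let $M_0$ be the $l\times l$ matrix with $1+\rho$ on the diagonal, ones below it, and zeros above it. For complex $x$, the number $x^*Mx$ is a sum, over the rows of $A$, of terms $u^*M_0u$. Here $u$ lists the relevant entries of the vectors $A_ix_i$ in the order of the sweep, padded with zeros. Thus $\alpha$ is at most the angle of $M_0$, with equality in the stated case.

For $0<\varphi<\pi/2$, the matrix $M_0$ is $(\pi/2-\varphi)$-sectorial exactly when
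$$Q(\varphi):=e^{\mathrm i\varphi}M_0+e^{-\mathrm i\varphi}M_0^{\mathrm T}\succeq0.$$
An $l\times l$ matrix with entries $d_0$ on the diagonal, $d_1$ below it and $d_2\ne d_1$ above it has determinant $\big(d_1(d_0-d_2)^l-d_2(d_0-d_1)^l\big)/(d_1-d_2)$. Hence
$$\det Q(\varphi)=\frac{\operatorname{Im}\big[e^{\mathrm i\varphi}\big((1+2\rho)\cos\varphi+\mathrm i\sin\varphi\big)^l\big]}{\sin\varphi}.$$
We have $Q(0)\succ0$, and the first positive zero of the determinant is $\theta_*$. So $Q(\theta_*)$ is positive semidefinite and singular. The angle of $M_0$ is therefore $\pi/2-\theta_*$. □

**Remark 2** For the direct extension with $m\ge3$ and full column rank, Proposition 1 gives the worst-case threshold $\theta=\pi/m$. By Lemma 1 and its proof, $N$-cyclically monotone operators are covered by Theorem 2 when $N>m$, and by Corollary 2 when $N=m$. When $N<m$, Theorem 5 supplies counterexamples. For sparse $A$, the guaranteed tolerance $\pi/(l+1)$ does not depend on the total number of blocks.

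**Remark 3** Consider traffic equilibrium with $m-1\ge2$ nonempty flow polytopes, $A_i=-I$, and a strongly monotone Lipschitz cost map on $\mathbb R^s$ with $\theta$-sectorial Jacobians. Take $P_i=\rho I$ with $\rho\ge0$. Theorem 2(iii), Corollary 1 and Proposition 1 show that all flows converge linearly, for every sequence of orders, if
$$1+2\rho>\tan\theta\,\cot\frac{\pi-\theta}{m-1}$$
and $\beta$ satisfies (14). No proximal term is needed when $\theta<\pi/m$. By Remark 1, a finite $\rho$ suffices for every strongly monotone Lipschitz cost map.

## 7 Conclusions

For separable monotone models with a Lipschitz last operator and identity last constraint matrix, the large-penalty theory of multi-block ADMM does not need an objective function. A sector condition supplies a surrogate objective, and convergence is governed by the comparison of $\theta+\alpha$ with $\pi/2$. This criterion is exact for each family of constraint matrices obtained by taking copies.

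We have not optimized the constant $20$ in (14). The boundary case $\theta+\alpha=\pi/2$ is proved only for bounded sequences. When solutions are not unique, our proof of convergence of the whole primal sequence uses boundedness and an error bound, and we do not know whether these hypotheses can be removed.

## Appendix Proof of Theorem 3

Dividing $\lambda$ and all $T_i$ by $\beta$, we may assume that $\beta=1$. We must prove the assertion when $L$ is small enough. Put $g^k=q^k-A^{\mathrm T}\lambda^k$, which is bounded by (12).

Fix $N\ge3$, and extend the terms with indices $1,\dots,N$ of $w,q,g,r$ periodically. Until (24), $\Delta$ is the periodic difference and $\Delta^*$ is its adjoint. For $3\le k\le N$, (12) and (13) give

$$g^k+A^{\mathrm T}\Delta^2\lambda^k=-M_k\Delta x^k,\qquad r^k=-\Delta\lambda^k. \tag{22}$$

Below, $O(1)$ denotes a quantity bounded independently of $N$. The constants $c,C$ depend only on $\theta$ and the matrices.

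Summing (6) over all $m$ blocks gives
$$\langle\!\langle g,G\Delta x\rangle\!\rangle\ge-\langle\!\langle\lambda,G\Delta r\rangle\!\rangle\ge-\|\Delta\lambda\|_2\|r\|_2.$$
Monotonicity of $T_1,\dots,T_{m-1}$, together with (4), gives
$$\langle\!\langle\Delta g,\Delta x\rangle\!\rangle\ge\frac{\cos^2\theta}{L}\|\Delta\lambda\|_2^2-2\|\Delta\lambda\|_2\|r\|_2.$$
Multiply these inequalities by $\cos\theta$ and $\eta$, respectively, and add. With $R=\cos\theta\,G+\eta\Delta^*-I$, we obtain

$$\langle\!\langle g,\Delta x\rangle\!\rangle+\langle\!\langle g,R\Delta x\rangle\!\rangle\ge\Big(\frac{\eta\cos^2\theta}{L}-C\Big)\|\Delta\lambda\|_2^2-O(1). \tag{23}$$

Here we used $\|r\|_2^2\le\|\Delta\lambda\|_2^2+O(1)$, which follows from (22).

By (5), the symbol of $R$ has modulus at most $\sin\theta-\frac\eta2|1-e^{-\mathrm i\omega}|^2$. At each frequency, apply
$$2|u^*v|\le\sin\theta\,\|u\|_{S^{-1}}^2+\|v\|_S^2/\sin\theta.$$
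By Parseval's identity, the left side of (23) is then at most
$$\sum_{k=1}^N\Lambda(g^k,\Delta x^k)-c\big(\|\Delta g\|_2^2+\|\Delta^2x\|_2^2\big),$$
where
$$\Lambda(g,v):=\langle g,v\rangle+\tfrac12\sin^2\theta\,\|g\|_{S^{-1}}^2+\tfrac12\|v\|_S^2.$$

Since $\sin\theta=\cos\alpha$, (10) gives $\Lambda(-M_kv,v)\le0$. Convexity of $\Lambda(\cdot,v)$ and (22) imply that, for $3\le k\le N$,
$$\Lambda(g^k,\Delta x^k)\le-\big\langle A^{\mathrm T}\Delta^2\lambda^k,\ \Delta x^k+\sin^2\theta\,S^{-1}g^k\big\rangle.$$
Summation by parts yields
$$\sum_{k=1}^N\Lambda(g^k,\Delta x^k)\le C\|\Delta\lambda\|_2\big(\|\Delta^2x\|_2+\|\Delta g\|_2\big)+O(1).$$
Combining this with (23) and Young's inequality, we arrive at

$$c\|\Delta^2x\|_2^2+\Big(\frac{\eta\cos^2\theta}{L}-C\Big)\|\Delta\lambda\|_2^2\le O(1). \tag{24}$$

For $L\le1/C_0$ with $C_0$ large enough, both coefficients are positive. Letting $N\to\infty$ shows that the original sequence satisfies $\Delta^2x^k\to0$ and $\Delta\lambda^k\to0$.

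For each fixed $j$, it follows that $x^{k+j}-x^k-j\Delta x^k\to0$. Since $\{x^k\}$ is bounded and $j$ is arbitrary, $\Delta x^k\to0$. Now (12) and (13) give $r^k\to0$, $\Delta w^k\to0$ and $p^k\to0$. Every cluster point therefore solves (1). The multiplier is unique and the sequence is bounded, so $\lambda^k\to\lambda^*$. □
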